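# Polynomial Uniform Convergence at Every Accuracy: Sharp Bounds from the Expected VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a countable family of events, and let $M(s)$ be the expected Vapnik-Chervonenkis dimension of $F$ on $s$ independent observations from a fixed distribution, divided by $s$. Bertoni, Campadelli, Morpurgo and Panizza proved that uniform convergence is polynomial exactly when $M$ tends to zero polynomially. We show that the value of $M$ also determines the attainable accuracy. If $W(t)$ is the expected maximum difference between the relative frequencies in two independent $t$-samples, then for all $s,t$
$$M(2t)-\sqrt{2/t}\ \le\ W(t)\ \le\ M(s)+L\big(s/t+1/\sqrt t\,\big),$$
where $L$ is a universal constant. The upper bound also holds for the difference between frequencies and probabilities. Neither the coefficient $1$ of $M(s)$ nor the order $s/t$ can be improved. For families on $\{0,1\}^n$ it follows that two samples agree polynomially within any prescribed $\varepsilon_n$ iff $M(n,t)\le\varepsilon_n+O(n/t^\beta)$ for some $\beta>0$. The earlier theorem is the case $\varepsilon_n=0$.

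## 1 INTRODUCTION

In the PAC model [Valiant, 1984], a hypothesis chosen on a sample can be trusted when observed error frequencies are uniformly close to error probabilities. When the distribution is fixed, what matters is the Vapnik-Chervonenkis dimension on a typical sample. [Bertoni et al., 1992] proved that samples of polynomial size achieve arbitrarily good accuracy iff $M(n,t)$, the expectation of this dimension per example, is $O(n/t^\beta)$. They left aside the problem of finding better upper and lower bounds on the sample size in terms of $M$.

Their theorem says nothing about a family for which $M$ quickly falls to $1/10$ and then stays there for exponentially long. The bound obtained from later work on chaining, a constant times $\sqrt M$, does not identify the attainable accuracy either.

Here we prove that if $M(s)\le\varepsilon$ for a single sample size $s$, then
$$O\Big(\frac s\eta+\frac{\ln(2/\delta)}{\eta^2}\Big)$$
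examples give accuracy $\varepsilon+\eta$ with confidence $1-\delta$. Under this hypothesis, both the level $\varepsilon$ and the term $s/\eta$ are best possible. For the difference between two samples there is a converse at the same level. For the difference between a sample and the distribution the converse loses a factor 2, which we show to be unavoidable.

Section 2 fixes the notation and reviews earlier results. Section 3 states the main theorem, derives the polynomial criterion and proves optimality. The main theorem is proved in section 4 and applied to PAC learning in section 5.

## 2 PRELIMINARY DEFINITIONS AND RESULTS

Let $P$ be a probability measure on $X$, and let $F$ be a nonempty, finite or countable family of events, identified with their indicator functions. A $t$-sample is a list of $t$ independent points with law $P$. For $f\in F$, let $P_f$ be its probability and let $\nu_f,\nu'_f$ be its relative frequencies in two independent $t$-samples. Put
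$$\Pi^{(t)}=\sup_{f\in F}|\nu_f-P_f|,\qquad \Lambda^{(t)}=\sup_{f\in F}|\nu_f-\nu'_f|,$$
and $D(t)=E\,\Pi^{(t)}$, $W(t)=E\,\Lambda^{(t)}$. Jensen's inequality and the triangle inequality give
$$D(t)\le W(t)\le 2D(t).\tag{1}$$

A set of $k$ entries of a list $x$ is *shattered* if $F$ realizes all $2^k$ patterns on it. Let $C(x)$ be the largest size of such a set. For a $t$-sample $x$ define
$$M(t)=E\,C(x)/t,\qquad H(t)=E\log_2\#\{(f(x_1),\dots,f(x_t)):f\in F\}.$$
Clearly $tM(t)$ is nondecreasing and $M(t)\le H(t)/t$. Averaging over subsamples shows that $M(t)$ and $D(t)$ are nonincreasing. For a sequence $\{(X_n,P_n,F_n)\}_{n\ge1}$ with $X_n=\{0,1\}^n$, we write $M(n,t)$, $H(n,t)$, and so on.

**Theorem 2.1** [Bertoni et al., 1992]. *A sample of size polynomial in $n,1/\eta,1/\delta$ guarantees $\Pr\{\Pi_n^{(t)}>\eta\}\le\delta$ iff $M(n,t)=O(n/t^\beta)$ for some $\beta>0$.*

The standard quantitative form comes from applying chaining [Dudley, 1978] and the packing bound of [Haussler, 1995] conditionally on the sample.

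**Theorem 2.2.** *There is a universal constant $K$ such that $D(t)\le K\sqrt{M(t)+1/t}$.*

Positive levels of $M$ have been studied in the limit $t\to\infty$, with $P$ and $F$ fixed [Vapnik & Chervonenkis, 1971; Steele, 1978; Talagrand, 1987]. In particular, the theorem on potential nonfalsifiability in [Vapnik, 1998] implies that $M(t)$ and $H(t)/t$ have the same limit. These results give no sample sizes, and on a finite space all the limits are zero. For real-valued classes in the distribution-free setting, the related problem of matching the accuracy to the shattering scale is treated in [Aiyer et al., 2026] and [Alon et al., 2026].

Our proofs use neither Theorem 2.1 nor Theorem 2.2. They use the following standard facts.

- *Bounded differences* [Boucheron et al., 2013]. Let $Z$ be a function of independent variables that changes by at most $c_i$ when the $i$-th is changed, and let $V=\frac14\sum c_i^2$. Then $\operatorname{Var}Z\le V$ and $Ee^{\lambda(Z-EZ)}\le e^{\lambda^2V/2}$ for all real $\lambda$.
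- *Chernoff's bound.* A binomial or Poisson variable with mean $2s$ is smaller than $s$ with probability at most $e^{-s/4}$.
- *Pajor's lemma* [Pajor, 1985]. A subset of $\{0,1\}^t$ shatters at least as many sets of coordinates as it has elements.

## 3 POLYNOMIAL UNIFORM CONVERGENCE AT A GIVEN ACCURACY

We first extend polynomial convergence to an arbitrary level of accuracy.

**Definition 3.1.** Let $\varepsilon_n\in[0,1]$. The frequencies *converge polynomially within $\varepsilon_n$* if there is a polynomial $p$ such that, for all $n$ and all $\eta,\delta\in(0,1)$,
$$t\ge p(n,1/\eta,1/\delta)\ \Longrightarrow\ \Pr\{\Pi_n^{(t)}>\varepsilon_n+\eta\}\le\delta .$$
*Two samples agree polynomially within $\varepsilon_n$* if the same holds with $\Lambda_n^{(t)}$ in place of $\Pi_n^{(t)}$.

The main theorem holds for every $X$, $P$ and $F$ as in section 2.

**Theorem 3.1.** *Let $L=2\cdot10^5$. For all integers $s,t\ge1$,*
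$$M(2t)-\sqrt{2/t}\ \le\ W(t)\ \le\ M(s)+L\Big(\frac st+\frac1{\sqrt t}\Big).\tag{2}$$
*If $t\ge2s$, then also*
$$M(t)\ \le\ H(t)/t\ \le\ M(s)+2^{1-t/(2s)}+e^{-s/4}.\tag{3}$$

Since $M(s)\le tM(t)/s$ for $s\le t$, choosing $s=\max\{1,\lceil t\sqrt{M(t)}\,\rceil\}$ in (2) gives Theorem 2.2. In particular, (2) contains the optimal rate $\sqrt{d/t}$ for families of finite dimension $d\ge1$ [Talagrand, 1994].

Combining (1), (2) and bounded differences gives the sample size announced in the introduction.

**Corollary 3.1.** *There is a universal constant $K$ with the following property. If $M(s)\le\varepsilon$, $\eta,\delta\in(0,1)$ and $t\ge K\big(s/\eta+\eta^{-2}\ln(2/\delta)\big)$, then each of $\Pi^{(t)}$ and $\Lambda^{(t)}$ exceeds $\varepsilon+\eta$ with probability at most $\delta$.*

**Theorem 3.2.** *For every family $\{(X_n,P_n,F_n)\}_{n\ge1}$ and every sequence $\varepsilon_n\in[0,1]$, the following are equivalent.*

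- **C1.** *Two samples agree polynomially within $\varepsilon_n$.*
- **C2.** *$M(n,t)\le\varepsilon_n+O(n/t^\beta)$ for some $\beta>0$.*
- **C3.** *For some polynomial $\psi$ and all $n$ and $\eta\in(0,1)$, $t\ge\psi(n,1/\eta)$ implies $M(n,t)\le\varepsilon_n+\eta$.*
- **C4.** *$H(n,t)/t\le\varepsilon_n+O(n/t^\beta)$ for some $\beta>0$.*

*These conditions imply polynomial convergence within $\varepsilon_n$, and they are implied by polynomial convergence within $\varepsilon_n/2$.*

*Proof.*

- C2 ⇔ C3. The forward direction is immediate. For the converse we argue as in [Bertoni et al., 1992]. Assume $\psi=a(n/\eta)^b$ with $a,b\ge1$. Solving for $\eta$, and using $M\le1$, gives $M(n,t)\le\varepsilon_n+n(a/t)^{1/b}$.
- C3 ⇒ C1, and C3 implies convergence within $\varepsilon_n$, by Corollary 3.1.
- C1 ⇒ C3. Taking $\delta=\eta$ gives $W(n,t)\le\varepsilon_n+2\eta$ for some $t\ge2/\eta^2$ of polynomial size. By (2), $M(n,2t)\le\varepsilon_n+3\eta$, and $M$ is nonincreasing.
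- C2 ⇔ C4 follows from (3) with $s=\lfloor\sqrt t\rfloor$, for $t\ge4$.

Finally, convergence within $\varepsilon_n/2$ implies C1 by the triangle inequality. □

Taking $\varepsilon_n=0$ recovers Theorem 2.1. The next result shows that neither the two levels in Theorem 3.2 nor the term $s/\eta$ in Corollary 3.1 can be improved.

**Theorem 3.3.**

*(a) For each $\varepsilon\in(0,1]$ and $n\ge4$, there are a distribution and two families $F_n,F'_n$ on $\{0,1\}^n$ with the following properties. They realize the same patterns on every sample of size $t\le2^{n/2}$. Both satisfy $M(n,t)\le\varepsilon$ for all $t$, and $M(n,t)\ge\varepsilon-2^{1-n/2}$ for $t\le2^{n/2}$. However,*
$$D_{F_n}(t)\ge\varepsilon-2^{1-n/2}\quad(t\le2^{n/2}),\qquad D_{F'_n}(t)\le\varepsilon/2+1/\sqrt t\quad(t\ge1).$$

*(b) Let $0<\varepsilon\le1/2$, $0<\eta\le\min\{\varepsilon,1/33\}$ and $s\ge2/\eta$. There is a family on a finite probability space with $M(s)\le\varepsilon$ and $D(t)\ge\varepsilon+\eta$ for all $t\le s/(5000\eta)$.*

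*Proof.* (a) Spread mass $\varepsilon$ uniformly on a set $B$ of $2^{n-1}$ points, and put the remaining mass elsewhere. Let $F_n$ consist of all subsets of $B$, and $F'_n$ of those with exactly $2^{n-2}$ points.

Only points of $B$ can be shattered, so $M\le\varepsilon$. For $t\le2^{n/2}$, both families shatter the distinct sample points in $B$, whose expected number is at least $t(\varepsilon-t2^{1-n})$. The event formed by these points has expected frequency $\varepsilon$ and probability at most $t2^{1-n}$, which gives the bound for $F_n$. Every $f\in F'_n$ has $P_f=\varepsilon/2$ and $0\le\nu_f\le\nu_B$. Hence $\Pi^{(t)}\le\varepsilon/2+|\nu_B-\varepsilon|$ for $F'_n$.

(b) Let $d=\lfloor\eta s\rfloor\ge2$ and $t=\lfloor d/(33\eta)^2\rfloor$. Then $t\ge d$ and $t\ge s/(5000\eta)$. By monotonicity it suffices to treat this $t$.

Take $d$ heavy points, each of probability $(1-\varepsilon+\eta)/d$. Take light points of total probability $\varepsilon-\eta$, each of probability at most $\eta/t$. Let $F$ contain all subsets. Then $M(s)\le\varepsilon-\eta+d/s\le\varepsilon$, and $\Pi^{(t)}=\sum_a(\nu_a-P_a)^+$, the sum being over all points.

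The light points contribute at least $\varepsilon-2\eta$ to the expectation. The number of occurrences of a heavy point has variance $V\ge t/(4d)\ge1/4$, and fourth central moment at most $V+3V^2\le7V^2$. By Hölder's inequality its mean absolute deviation is at least $\sqrt{V/7}$. So the heavy points contribute at least
$$\frac d{2t}\sqrt{\frac t{28d}}\ \ge\ \frac1{11}\sqrt{\frac dt}\ \ge\ 3\eta .\qquad\square$$

## 4 PROOF OF THE MAIN THEOREM

The main task is the upper bound in (2). We treat the event that best fits random signs as an unknown concept, and follow its posterior variance as random labels are revealed. Lemma 4.1 bounds this variance by $M$, with coefficient exactly 1. Lemmas 4.2 and 4.3 show that any drop of the variance produces additional shattered points. Lemma 4.4 bounds the correlation with the signs in terms of the remaining variance and its earlier drops.

Several tools have earlier sources. Revealing random labels is used in [Haussler, Kearns & Schapire, 1994] and [Montanari, 2008], and a Bayesian treatment of sums with random signs appears in [Liu & Zadik, 2026]. The coupling in Lemma 4.2 is a form of posterior matching [Shayevitz & Feder, 2011]. Chaining with mutual information appears in [Asadi et al., 2018].

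We measure mutual information $I$ in nats. For a random bit $\xi$, Pinsker's inequality gives
$$E\operatorname{Var}(\xi\mid U)-E\operatorname{Var}(\xi\mid U,V)\le\tfrac12 I(\xi;V\mid U).\tag{4}$$
Let $y$ be a random vector in $\{0,1\}^k$, and let $J_\theta$ contain each index independently with probability $\theta$. Then
$$I(y;U)=\int_0^1E_{J_\theta}\sum_{i=1}^kI\big(y_i;U\mid y_{J_\theta\setminus\{i\}}\big)\,d\theta.\tag{5}$$
Indeed, order the indices by independent uniform times in $[0,1]$, apply the chain rule, and average.

The first lemma sharpens an inequality of [Haussler, 1995], which has the full Vapnik-Chervonenkis dimension on the right. Its proof uses the shifting method of [Alon, 1983], [Frankl, 1983] and [Haussler, Littlestone & Warmuth, 1994].

**Lemma 4.1.** *Let $y$ be a random vector in $\{0,1\}^k$ with support $\mathcal Y$, and let $S$ contain each index independently with probability $1/4$. Then*
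$$\sum_iE\operatorname{Var}(y_i\mid y_j,\ j\ne i)\ \le\ E\max\{|B|:B\subseteq S\text{ is shattered by }\mathcal Y\}.$$

*Proof.* Let $\pi$ be the law of $y$, and put $\phi(a,b)=ab/(a+b)$, with $\phi(0,0)=0$. The left side is the sum of $\phi(\pi(w),\pi(w'))$ over the edges $\{w,w'\}$ of the cube.

To *sort* in direction $j$, rearrange the two masses on each edge of that direction so that the larger is at the end with coordinate $0$. The terms of direction $j$ do not change. The other edges come in parallel pairs, whose masses $(a,b),(a',b')$ become $(a\vee a',b\vee b'),(a\wedge a',b\wedge b')$. Since $\partial_a\partial_b\phi=2ab/(a+b)^3\ge0$, the sum does not decrease.

Sorting creates no new shattered set $B$. If $j\notin B$, the projection of the support on $B$ is unchanged. If $j\in B$, use the fact that a point of the new support with $j$-th coordinate $1$ lies on an edge whose two ends were both in the old support.

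Each nontrivial sorting permutes the masses and lowers the expected number of ones, so repeated sorting terminates. The final support is closed downwards. Thus a vector $a$ with the final law is the indicator of a set $A$ shattered by $\mathcal Y$.

Put $q_i=\Pr\{a_i=1\mid a_1,\dots,a_{i-1}\}$. Generate $a$ from independent uniform variables $U_i\in[0,1]$ by $a_i=1\{U_i\le q_i\}$, and let $S_\alpha=\{i:U_i\le\alpha\}$. Then
$$E|A\cap S_\alpha|=\sum_iE\min\{q_i,\alpha\}.\tag{6}$$
For $\alpha=1/4$ this is at least $\sum_iE\,q_i(1-q_i)$, which is at least $\sum_iE\operatorname{Var}(a_i\mid a_j,\ j\ne i)$. The set $A\cap S_{1/4}$ is shattered by $\mathcal Y$, so the lemma follows. □

**Lemma 4.2.** *Let $y$ take finitely many values, and let $A=A(y)\subseteq\{1,\dots,k\}$. One can couple $y$ with a uniformly distributed subset $S$ of $\{1,\dots,k\}$, and find a set $T=T(S)$ and a number $g\ge0$, such that $T\subseteq A\cap S$ almost surely and*
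$$E|A\cap S|=\tfrac12E|A|+g,\qquad E|T|\ge\tfrac12E|A|-g,\qquad I(y;S)\le4g.$$

*Proof.* Let $a_i$ and $S_i$ be the indicators of $i\in A$ and $i\in S$. Having drawn $S_{<i}$, put
$$q_i=\Pr\{a_i=1\mid S_{<i}\},\qquad e_i=\min\{q_i,1-q_i\},$$
and draw $S_i$ according to
$$\Pr\{S_i=1\mid y,S_{<i}\}=\frac12+\frac{a_i-q_i}{2(1-e_i)} .$$
This number lies in $[0,1]$, and its mean given $S_{<i}$ is $1/2$. Hence $S$ is uniform.

Let $T=\{i\in S:q_i\ge1/2\}$ and $g=\frac12\sum_iEe_i$. If $q_i\ge1/2$ and $a_i=0$, the displayed probability is zero, so $T\subseteq A$.

The first identity follows from $E[a_iS_i\mid S_{<i}]=(q_i+e_i)/2$. The bound on $E|T|$ follows from $1\{q_i\ge1/2\}\ge q_i-e_i$. Bounding relative entropy by the $\chi^2$ divergence gives
$$I(y;S_i\mid S_{<i})\le E\frac{q_i(1-q_i)}{(1-e_i)^2}\le2Ee_i,$$
and the chain rule gives $I(y;S)\le4g$. □

From here through Theorem 4.1, $F$ is a nonempty subset of $\{0,1\}^N$. We write $\langle a,b\rangle=\frac1N\sum_ia_ib_i$, and $\|\cdot\|$ for the associated norm.

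A *Poisson sample of intensity $\lambda$* is a list of independent uniform points of $\{1,\dots,N\}$ whose length is Poisson with mean $\lambda$. Joining independent samples adds their intensities. Keeping each entry independently with probability $\theta$ multiplies the intensity by $\theta$. For such a sample $z$, put
$$m(\lambda)=E\,C(z)/\lambda .$$

Let $f$ be any random element of $F$, independent of $z$. Let $Y_\lambda=(z,f|_z)$ be the labelled sample, and put
$$p_\lambda=E[f\mid Y_\lambda],\qquad v(\lambda)=4E\langle p_\lambda,1-p_\lambda\rangle=4E\|f-p_\lambda\|^2 .$$
If $Y_b$ extends $Y_a$, orthogonality gives
$$E\|p_b-p_a\|^2=\tfrac14\big(v(a)-v(b)\big).\tag{7}$$
Thus $v$ is nonincreasing, with values in $[0,1]$.

The Poisson length $K$ satisfies $k\Pr\{K=k\}=\lambda\Pr\{K=k-1\}$. Consequently, the expectation of a sum over the entries of $z$ is $\lambda$ times the expected term of one additional uniform entry. In particular,
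$$E\sum_i\operatorname{Var}\big(f(z_i)\mid z,\ f(z_j)\text{ for }j\ne i\big)=\lambda v(\lambda)/4.\tag{8}$$
Applying Lemma 4.1 conditionally on a sample of intensity $4\lambda$ therefore gives
$$v(4\lambda)\le m(\lambda).\tag{9}$$

The next lemma is the central step. It shows that if (9) is nearly an equality well beyond $4s$, then $v$ was already nearly constant at much smaller intensities.

**Lemma 4.3.** *If $0<u\le s$ and $0\le w\le v(16s)$, then*
$$u\,\big(v(8u)-w\big)\ \le\ 4s\,\big(m(s)-w\big).$$

*Proof.* Take independent Poisson samples $z$ and $x$, of intensities $8u$ and $2s$. Let $y=f|_z$, and let $F_y$ consist of the members of $F$ with labels $y$ on $z$. Choose, by a fixed rule, a largest set $A$ of entries of $x$ shattered by $F_y$. Apply (9), with $\lambda=2s$, to $F_y$ and the conditional law of $f$ given $(z,y)$. Averaging gives
$$E|A|\ge2s\,v(8u+8s)\ge2sw .$$

Independently assign each entry of $x$ to $x'$ with probability $1-u/s$, and otherwise to $x''$. Let $\omega$ denote $z$, $x$ and this assignment; it is independent of $f$. Conditionally on $\omega$, apply Lemma 4.2 to $y$ and the subset $A\cap x'$ of $x'$. We obtain $T\subseteq S\subseteq x'$ and a number $g(\omega)$. Put $G=Eg(\omega)$.

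Given $\omega$, the set $S$ is uniform among the subsets of $x'$. As a list of points, it is therefore a Poisson sample of intensity $s-u$, independent of $z$. Moreover
$$E|T|\ge(s-u)w-G,\qquad I(y;S\mid\omega)\le4G.\tag{10}$$
We complete $S$ to a sample of intensity $s$ in two ways.

*First completion.* Add an independent uniform subset of $x''$. The entries of the resulting sample that lie in $A$ are shattered, and their expected number is $\frac12E|A|+G$. Hence
$$G\le s\,(m(s)-w).\tag{11}$$

*Second completion.* Add the list $z^*$ obtained by keeping each entry of $z$ independently with probability $1/8$. Let $\mathcal Y$ be the support of the conditional law of $y$ given $(\omega,S)$. The set $T$ is determined by $(\omega,S)$, and it is shattered by $F_y$ for every $y\in\mathcal Y$. Thus, whenever $\mathcal Y$ shatters a set $B$ of entries of $z$, the family $F$ shatters $B\cup T$. It follows that
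$$s\,m(s)\ge E|T|+b,\tag{12}$$
where $b$ is the expected largest size of a subset of $z^*$ shattered by $\mathcal Y$.

To estimate $b$, fix $\theta\in[1/2,1]$. Produce $z^*$ in three independent stages, keeping entries with probabilities $\theta$, $1/4$ and $1/(2\theta)$. Let $J_\theta$ be the result of the first stage. Lemma 4.1, applied to the second stage, gives
$$b\ge\frac1{2\theta}\,E\sum_{i\in J_\theta}\operatorname{Var}\big(y_i\mid y_{J_\theta\setminus\{i\}},\,\omega,\,J_\theta,\,S\big).$$
Without the conditioning on $S$, the right side would equal $u\,v(8u\theta)$ by (8), and this is at least $u\,v(8u)$. The event $i\in J_\theta$ has probability $\theta$ and is independent of $J_\theta\setminus\{i\}$. Hence, by (4), conditioning on $S$ lowers the right side by at most $\iota(\theta)/4$, where
$$\iota(\theta)=E\sum_{i\in z}I_\omega\big(y_i;S\mid y_{J_\theta\setminus\{i\}}\big)$$
and $I_\omega$ is computed with $\omega$ and $J_\theta$ fixed. By (5) and (10), $\int_0^1\iota(\theta)\,d\theta\le4G$. So $\iota(\theta)\le8G$ for some $\theta\in[1/2,1]$, and therefore $b\ge u\,v(8u)-2G$.

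Substituting this and (10) into (12) gives
$$u\,(v(8u)-w)\le s\,(m(s)-w)+3G .$$
Inequality (11) completes the proof. □

Now let $\sigma$ be uniform on $\{-1,1\}^N$, and let $f=f(\sigma)\in F$. All sample points are independent of $\sigma$. For any random variable $U$, (4) and the independence of the signs give
$$E\big\|E[\sigma\mid U]\big\|^2\le\frac2N\sum_iI(\sigma_i;U)\le\frac2N\,I(\sigma;U).\tag{13}$$

**Lemma 4.4.** *Let $r>0$ and $\Gamma\ge0$, and suppose that $v(\lambda)-v(2r)\le\Gamma/\lambda$ for $0<\lambda\le r$. Then*
$$2E\langle\sigma,f\rangle\le v(r)+50\sqrt{\Gamma/N}.$$

*Proof.* By a limiting argument we may assume $\Gamma>0$. Let $Y'$ be a labelled sample of intensity $r$, and put $p'=E[f\mid Y']$ and $\tau=E[\sigma\mid Y']$. Since $E|f_i-p'_i|=2E\,p'_i(1-p'_i)$, we have $2E\langle\sigma,f-p'\rangle\le v(r)$. Also $E\langle\sigma,p'\rangle=E\langle\tau,p'\rangle$. It remains to show that
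$$E\langle\tau,p'\rangle\le25\sqrt{\Gamma/N}.$$
Each label carries at most one bit, so $I(\sigma;Y')\le r$. By (13), $E\|\tau\|^2\le2r/N$. This settles the case $\Gamma\ge r$, so assume $\Gamma<r$.

Let $(Y_\lambda)_{\lambda\le r}$ be a second, growing sample labelled by the same $f$. Its points are independent of those of $Y'$ and arrive at the times of a Poisson process of rate 1; $Y_\lambda$ records the history up to time $\lambda$. Put $p_a^+=E[f\mid Y_a,Y']$. By (7) and the hypothesis, $E\|p_a^+-p_a\|^2\le\Gamma/a$ for $a\le r$.

Let $h$ be the binary entropy in nats. Since $\int_0^1h'(q)^2dq=\pi^2/3<4$, we have $|h(q)-h(q')|\le2|q-q'|^{1/2}$. Apply (5) conditionally on all sample points, and then the Poisson identity preceding (8). With Jensen's inequality this gives
$$I(Y_\lambda;Y')=\int_0^\lambda\frac1N\sum_iE\big[h(p_a(i))-h(p_a^+(i))\big]\,da\le2\int_0^\lambda\Big(\frac\Gamma a\Big)^{1/4}da\le3\lambda\Big(\frac\Gamma\lambda\Big)^{1/4}.$$

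Put $\tau_\lambda=E[\tau\mid Y_\lambda]$. Draw $\sigma'$ from the conditional law of $\sigma$ given $Y'$, using fresh randomness. Then $\sigma'$ is uniform and $\tau_\lambda=E[\sigma'\mid Y_\lambda]$. By data processing, $I(\sigma';Y_\lambda)\le I(Y';Y_\lambda)$. So (13) gives
$$E\|\tau_\lambda\|^2\le\frac{6\lambda}N\Big(\frac\Gamma\lambda\Big)^{1/4}.\tag{14}$$

Let $\lambda_j=2^{-j}r$, and let $J$ be the first index with $\lambda_J\le\Gamma$. Then
$$E\langle\tau,p'\rangle=E\langle\tau,p'-p_r\rangle+\sum_{j<J}E\langle\tau_{\lambda_j},p_{\lambda_j}-p_{\lambda_{j+1}}\rangle+E\langle\tau_{\lambda_J},p_{\lambda_J}\rangle .$$
Comparing both $p'$ and $p_r$ with $p_r^+$ by (7) gives $E\|p'-p_r\|^2\le\Gamma/r$. Likewise $E\|p_{\lambda_j}-p_{\lambda_{j+1}}\|^2\le\Gamma/(2\lambda_j)$, and trivially $\|p_{\lambda_J}\|\le1$. The Cauchy-Schwarz inequality and (14) now give
$$E\langle\tau,p'\rangle\le\sqrt{\frac\Gamma N}\Big(\sqrt2+\sqrt3\sum_{j<J}(\Gamma/\lambda_j)^{1/8}+\sqrt6\Big).$$
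The sum is at most $1/(1-2^{-1/8})<12.1$, so the bracket is less than 25. □

Using Lemma 4.4 at a single intensity would leave a square-root error. Averaging over intensities cancels that error against the decrease of $v$.

**Theorem 4.1.** *For every nonempty $F\subseteq\{0,1\}^N$ and every real $s>0$,*
$$2E\max_{f\in F}\langle\sigma,f\rangle\le m(s)+120000\,\frac sN .$$

*Proof.* Call the left side $\rho$, and let $f(\sigma)$ be a maximizer. For $j\ge0$ put
$$r_j=2^{j+3}s,\qquad d_j=m(s)-v(r_j).$$
By (9), $0\le d_j\le1$. We claim that
$$v(\lambda)-v(2r_j)\le4r_jd_{j+1}/\lambda\qquad(0<\lambda\le r_j).$$
For $\lambda\le8s$, use Lemma 4.3 with $u=\lambda/8$ and $w=v(2r_j)$, noting that $32s\le4r_j$. For $\lambda\ge8s$, the left side is at most $d_{j+1}$ by (9). This proves the claim.

Lemma 4.4 and the arithmetic-geometric mean inequality now give
$$\rho-m(s)\ \le\ -d_j+100\sqrt{r_jd_{j+1}/N}\ \le\ -d_j+\tfrac14d_{j+1}+10^4\,r_j/N .$$
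Multiply by $4^{-j}$ and sum over $j\ge0$. The terms in $d_j$ telescope to $-d_0\le0$, and $\sum_j4^{-j}r_j=16s$. Hence $\frac43(\rho-m(s))\le160000\,s/N$. □

*Proof of Theorem 3.1.* Return to a general $(X,P,F)$. For an $N$-sample $x$ and independent uniform signs, put
$$R(N)=\frac2N\,E\sup_{f\in F}\sum_{i=1}^N\sigma_if(x_i).$$

We first compare $R$ with $M$. On a largest shattered set, choose $f$ equal to 1 exactly where $\sigma_i=1$, making the choice independently of the other signs. This shows that $R(N)\ge M(N)$.

If $K$ is binomial or Poisson with mean $2s$, then $KM(K)\le KM(s)+s\,1\{K<s\}$, where the left side is zero for $K=0$. Therefore
$$E[KM(K)]/(2s)\le M(s)+e^{-s/4}.\tag{15}$$
Apply Theorem 4.1, at intensity $2s$, to the patterns of $F$ on $x$. Any fixed list of $k$ indices selects at most $k$ independent observations, so its expected dimension is at most $kM(k)$. By (15),
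$$M(N)\le R(N)\le M(s)+e^{-s/4}+240000\,s/N.\tag{16}$$

We next compare $R$ with $W$. Let $Z=\sup_f(\nu_f-\nu'_f)$ and $Z'=\sup_f(\nu'_f-\nu_f)$. Then $EZ$ is given by the formula for $R(2t)$, with $\sigma$ replaced by a uniform sign vector of sum zero. Such a vector is obtained from $\sigma$ by changing $|\sum\sigma_i|/2$ randomly chosen majority signs. Hence
$$|EZ-R(2t)|\le\frac1tE\Big|\sum_{i\le2t}\sigma_i\Big|\le\sqrt{2/t}.\tag{17}$$
The variables $Z$ and $Z'$ have the same law, and their variance is at most $1/(2t)$ by bounded differences. Since $W(t)=E\max\{Z,Z'\}=EZ+\frac12E|Z-Z'|$, we obtain
$$R(2t)-\sqrt{2/t}\le W(t)\le R(2t)+3/\sqrt t .$$

The lower bound in (2) now follows from (16). For the upper bound, use (16) with $N=2t$ and with $s'=\max\{s,\lceil\sqrt t\,\rceil\}$ in place of $s$. We have $M(s')\le M(s)$, $s'\le s+\sqrt t$ and $e^{-s'/4}\le2/\sqrt t$, which gives (2).

It remains to prove the upper bound in (3). Fix a $t$-sample, let $A$ be uniform among its shattered sets of entries, and let $\alpha=2s/t$. Define $q_i$ and $S_\alpha$ for this $A$ as in (6). Let $h_2$ be the binary entropy in bits. By Pajor's lemma and the chain rule, the binary logarithm of the number of patterns is at most $\sum_iEh_2(q_i)$.

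Since $h_2\le1$ and $\max_q\{h_2(q)-q/\alpha\}=\log_2(1+2^{-1/\alpha})$, we have
$$h_2(q)\le\min\{q,\alpha\}/\alpha+2^{1-1/\alpha}.$$
Use (6) and average over the sample. This gives
$$H(t)\le E[KM(K)]/\alpha+t\,2^{1-1/\alpha},$$
where $K=|S_\alpha|$ is binomial with mean $2s$. Inequality (15) completes the proof. □

## 5 DISTRIBUTION-DEPENDENT PAC LEARNING

Consider independent labelled examples $(x,\ell)\in X\times\{0,1\}$, where $x$ has law $P$ and the conditional law of the label is arbitrary. The error event of a hypothesis $f$ is $\{f(x)\ne\ell\}$. On a labelled sample, the patterns of the error events are those of $F$ with some coordinates complemented. They therefore shatter the same sets, and Corollary 3.1 gives the following result.

**Theorem 5.1.** *Under the hypotheses of Corollary 3.1, with probability at least $1-\delta$ the empirical and true errors of every $f\in F$ differ by at most $\varepsilon+\eta$.*

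Thus, under C2, any algorithm that returns a member of $F_n$ with empirical error at most $\eta$ achieves true error at most $\varepsilon_n+2\eta$, with confidence $1-\delta$, from polynomially many examples.

For learnable families there is a converse that loses no factor 2. An *$\eta$-cover* is a subfamily containing, for each $f\in F$, some $g$ with $P\{f\ne g\}\le\eta$. By [Benedek & Itai, 1991], learnability from polynomially many noiseless examples, with no restriction on running time, is equivalent to the existence of $\eta$-covers whose logarithmic size is polynomial in $n$ and $1/\eta$. For a target $g$, let $F\oplus g$ be the family of error events $\{f\ne g\}$, $f\in F$.

**Theorem 5.2.** *Suppose that $F_n$ has $\eta$-covers of logarithmic size polynomial in $n$ and $1/\eta$. Then C1–C4 hold iff the frequencies of the events in $F_n\oplus g$ converge polynomially within $\varepsilon_n$, with one polynomial for all targets $g\in F_n$.*

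*Proof.* The forward implication follows from C3 and Theorem 5.1.

For the converse, fix $n$ and an $\eta$-cover of size $e^\kappa$. For $g$ in the cover, let $F^g=\{f\in F:P\{f\ne g\}\le\eta\}$. Bounded differences, applied to each of the $e^\kappa$ suprema over these subfamilies, give
$$R_F(2t)\le\max_gR_{F^g}(2t)+2\sqrt{\kappa/t}.$$
The indicator of $\{f\ne g\}$ is $g+(1-2g)f$, so the symmetry of the signs gives $R_{F^g}=R_{F^g\oplus g}$. Every event of $F^g\oplus g$ has probability at most $\eta$. Using (17) and $\nu'\ge0$, we get
$$R_{F^g\oplus g}(2t)\le D_{F\oplus g}(t)+\eta+\sqrt{2/t}.$$
Together with (16), this yields
$$M(2t)\le\max_gD_{F\oplus g}(t)+\eta+2\sqrt{\kappa/t}+\sqrt{2/t}.$$
By the hypotheses, the right side is at most $\varepsilon_n+5\eta$ for some $t$ polynomial in $n$ and $1/\eta$. This proves C3. □

The covering hypothesis does not force $\varepsilon_n=0$. Under the uniform distribution, consider the sets with at most $2^{n/2}$ points, a finite version of the classical example of all finite sets. They are covered by $\{\emptyset\}$ when $\eta\ge2^{-n/2}$, and otherwise the whole family has logarithmic size at most $2^n\le\eta^{-2}$. Yet $M(n,t)\ge1-2^{-n/2}$ for $t\le2^{n/2}$.

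## 6 CONCLUSIONS AND OPEN PROBLEMS

At polynomial sample sizes, the expected dimension per example, the entropy per example and the difference between two samples reach the same level, whether or not that level is zero. The level of the difference between frequencies and probabilities lies between one half of it and all of it, and both extremes occur. From the single hypothesis $M(s)\le\varepsilon$, the cost of reaching accuracy $\varepsilon+\eta$ is $O(s/\eta)$ plus the usual confidence term, and the order $s/\eta$ is optimal in the range of Theorem 3.3.

This optimality concerns bounds based on one value of $M$; knowing $M$ at many sample sizes may give more. We have not optimized $L$, and the best coefficient of $s/t$ in (2) remains to be determined. We also do not know whether an inequality with coefficient 1 and a linear remainder holds for bounded real-valued functions.

## References

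S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine (2026). Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.

N. Alon (1983). On the density of sets of vectors. *Discrete Mathematics* 46.

N. Alon, S. Hanneke, S. Moran, T. Waknine (2026). Uniform convergence at optimal rate and scale. arXiv:2610.24336.

A. Asadi, E. Abbe, S. Verdú (2018). Chaining mutual information and tightening generalization bounds. *Advances in Neural Information Processing Systems* 31.

G. Benedek, A. Itai (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science* 86.

A. Bertoni, P. Campadelli, A. Morpurgo, S. Panizza (1992). Polynomial uniform convergence of relative frequencies to probabilities. *Advances in Neural Information Processing Systems* 4, 904–911.

S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

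R. Dudley (1978). Central limit theorems for empirical measures. *Annals of Probability* 6.

P. Frankl (1983). On the trace of finite sets. *Journal of Combinatorial Theory A* 34.

D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A* 69.

D. Haussler, M. Kearns, R. Schapire (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14.

D. Haussler, N. Littlestone, M. Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation* 115.

J. Liu, I. Zadik (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

A. Montanari (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

A. Pajor (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

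O. Shayevitz, M. Feder (2011). Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory* 57.

J. M. Steele (1978). Empirical discrepancies and subadditive processes. *Annals of Probability* 6.

M. Talagrand (1987). The Glivenko-Cantelli problem. *Annals of Probability* 15.

M. Talagrand (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability* 22.

L. Valiant (1984). A theory of the learnable. *Communications of the ACM* 27.

V. Vapnik (1998). *Statistical Learning Theory*. Wiley.

V. Vapnik, A. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications* 16.
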